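# Should liability for cheating depend on performance? The critical fine in two-team contests with agency problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-team contest of Wu and Bayer (2025), a contestant and her manager both influence whether their team cheats, and they split the fine in fixed proportions. For moderate fines, such joint liability cannot reduce cheating and may backfire. We ask what the same fine achieves if its division may depend on the prize share the team has won. Allowing all lower semicontinuous division rules, we show that cheating can be removed from every equilibrium if and only if the expected fine, as a fraction of the prize, exceeds

$$\frac r\delta\left[\frac34(\delta-1)-\ln\frac{1+\delta}{2}\right].$$

Here $r$ is the contestant's fraction of the winnings and $\delta$ is the effectiveness of cheating. This is less than individual liability needs to deter the contestant alone from cheating against a clean rival. At or below this level, no rule guarantees a cheating rate under one quarter. If the teams may face different rules, one quarter can be guaranteed throughout the range of fines in Wu and Bayer's theorem, where individual liability yields one half. The results extend to a class of concave ratio-form contests. The rule that removes cheating still works if cheating is hidden, or if it is less effective than the regulator assumed.

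## 1 Introduction

A coach who pushes an athlete to dope profits only if the athlete then performs better. Likewise, an executive who tolerates a forbidden shortcut gains only if the engineers turn it into an edge over competitors. In both cases, the person on the sidelines depends on somebody else's effort. A regulator who can influence that effort can take away his reason to cheat.

Wu and Bayer (2025) study a contest between two teams, each made up of a contestant and a manager. If only contestants are fined, managers always want to cheat. Moving a fixed part of the fine to the manager weakens the contestant's deterrent by as much as it strengthens his. A clean contest therefore requires a fine that covers both members' gains, and for moderate fines joint liability is at best useless in equilibrium.

A fixed division has no effect on effort once the cheating decisions are made. Yet by the time an offence is detected, the result of the contest is usually known. This paper asks how far cheating can be reduced if the division depends on that result. We hold the total fine and the detection probability constant, and only change who pays.

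The answer is a graduated schedule, under which the contestant bears more of the fine the larger her prize share. If the schedule rises at the right rate, a contestant whose team has cheated uses her advantage only to save effort. The prize is then divided as in a clean contest, and the manager has nothing to gain. The top part of the fine does two jobs. As a threat, it keeps the contestant from pulling ahead. Since the threat is not carried out, the same money can be charged to the manager.

The difficulty lies in the rival's expectations. A rival who expects the cheater to pull ahead reduces her own effort, which makes pulling ahead cheap. A schedule has to defeat all such expectations, and doing so uses up part of the fine. We calculate this part exactly and obtain a critical fine. Above it, a single continuous schedule makes clean play the unique equilibrium. At or below it, no lower semicontinuous schedules can guarantee a cheating rate under 25 percent. For the fines covered by Wu and Bayer's theorem, team-specific schedules attain this bound. A common schedule still strictly improves on individual liability in every equilibrium.

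The differences are substantial. With the parameters of Wu and Bayer's experiment, fixed shares begin to help at a fine of 60 and need a fine of about 66.7 to remove cheating. The critical fine is about 41.3. In the low-fine treatment that was designed to make joint liability backfire, the predicted cheating rate falls from 75 percent to zero.

## 2 Literature Review

Several papers make enforcement in contests depend on results. Berentsen (2002) shows that ranking-based sanctions can sustain a no-doping equilibrium with fewer tests, in a model without an effort stage. Curry and Mongrain (2009) study differential monitoring of winners and losers, and O'Sullivan (2015) derives sanctions that are proportional to prizes. Kräkel (2007) includes effort and separates the effect of doping on the chance of winning from its effect on costs. A similar separation appears in our critical fine. In these papers, contestants decide on cheating alone, so there is no fine to divide.

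A second literature asks whom to punish within an organization. Crocker and Slemrod (2005) compare penalties on shareholders and tax officers, Mullin and Snyder (2010) study the indemnification of employees, and Robeck (2014) models doping as an agency problem between a team manager and a cyclist. The closest paper is Wu and Bayer (2025). The game, the fixed-share benchmark and the backfiring result are theirs.

We also draw on three established ideas. Graduating penalties to restrain someone who already offends is the principle of marginal deterrence (Stigler, 1970; Mookherjee and Png, 1994). A party who exerts no effort can absorb the remainder of a budget (Holmström, 1982). Finally, obtaining an outcome in every equilibrium generally costs more than obtaining it in one (Segal, 2003; Winter, 2004).

In method, the closest paper is Li (2025), who studies full implementation when an agent interacts with an outsider whose action is not contractible. A cheater and her clean rival form such a pair. Our Proposition 2 shares with that paper the idea that excluding unwanted equilibria leaves the agent a rent, found by integrating her marginal incentives. In our problem, the penalty is bounded, its remainder must deter a second decision maker, and the schedule must also work when the rival cheats. To our knowledge, neither the critical fine nor the minimal cheating rate below it has been determined before.

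Section 3 presents the model and the main theorem. Section 4 evaluates the theorem at the parameters of Wu and Bayer's experiment. Section 5 relaxes the informational assumptions, and Section 6 concludes.

## 3 Theoretical model

Each of two teams $i=1,2$ has a contestant (she) and a manager (he). In stage 1, the four players simultaneously state whether they want their team to cheat. In each team, an independent fair coin selects the member whose intention becomes the decision $d_i\in\{0,1\}$, where one means cheating.

In stage 2, the contestants observe $(d_1,d_2)$ and simultaneously choose efforts $e_i\ge0$. Effort has effectiveness $\theta_i=\delta>1$ if $d_i=1$ and $\theta_i=1$ otherwise. Team $i$ wins the share $S_i=S(\theta_ie_i/\theta_je_j)$ of a unit prize, or $S(\theta_i/\theta_j)$ if both efforts are zero. The contestant keeps the fraction $r\in(0,1)$ of this share. A cheating team is caught with probability $p$ and then pays the fine $f$.

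**Definition 1.** A *liability schedule* is a lower semicontinuous function $\eta_i:[0,1]\to[0,1]$. If team $i$ is caught, its contestant pays $\eta_i(S_i)f$ and its manager pays the rest.

Lower semicontinuity admits all continuous schedules, as well as step schedules that charge the lower amount at a jump. Schedules are announced before stage 1. Expected payoffs are

$$\pi_{ci}=rS_i-e_i-d_i\,pf\,\eta_i(S_i),\qquad \pi_{mi}=(1-r)S_i-d_i\,pf\,\bigl(1-\eta_i(S_i)\bigr).$$

We study subgame-perfect equilibria, allow mixing in both stages, and treat each pair $(d_1,d_2)$ as starting a subgame. If team $i$ cheats with probability $\mu_i$, the cheating rate is $\bar p=(\mu_1+\mu_2)/2$.

Wu and Bayer use constant schedules and the *lottery contest* $S(z)=z/(1+z)$. We allow any continuous $S:[0,\infty]\to[0,1]$ with $S(0)=0$ and $S(z)+S(1/z)=1$ that meets three conditions. Writing $\psi(z)=zS'(z)$, these are:

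- **(S1)** $S'$ is continuous, positive and strictly decreasing on $(0,\infty)$.
- **(S2)** $\psi$ is strictly decreasing on $[1,\infty)$.
- **(S3)** $\psi(z)>\psi(1)S(1/z)$ for $z\ge1$.

All Tullock contests $S(z)=z^\rho/(1+z^\rho)$ with $0<\rho\le1$ qualify, as $\psi(z)=\rho S(z)S(1/z)$. Condition (S3) is used only in part 3 of the Theorem.

Differentiating $S(z)+S(1/z)=1$ and using (S2) gives

$$\psi(1/z)=\psi(z)\le\psi(1),\qquad z\psi(z)=S'(1/z). \tag{1}$$

Hence $z\psi(z)$ is strictly increasing and stays below $S'(0+)$. By concavity, $u(z):=S(z)-\psi(z)$ is positive and increasing. In particular, $\psi$ extends continuously by $\psi(0)=0$.

It is convenient to work with *outputs* $x_i=\theta_ie_i/r$, the relative fine $\kappa=pf/r$, and the contestant's relative liability $L_i(z)=\kappa\,\eta_i(S(z))\in[0,\kappa]$. Then

$$\pi_{ci}/r=S(z)-x_i/\theta_i-d_iL_i(z),\qquad z=x_i/x_j. \tag{2}$$

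Three constants will recur:

$$g=S(\delta)-\frac12,\qquad a=\Bigl(1-\frac1\delta\Bigr)\psi(1),\qquad b=\int_1^\delta\Bigl(1-\frac z\delta\Bigr)S'(z)\,dz.$$

Expanding the last integral and then integrating by parts yields

$$b=g-\frac1\delta\int_1^\delta\psi(z)\,dz=\frac1\delta\int_1^\delta\Bigl(S(z)-\frac12\Bigr)dz. \tag{3}$$

**Definition 2.** The *critical fine* is $r\kappa^*$, where

$$\kappa^*=a+b=g+\frac1\delta\int_1^\delta\bigl(\psi(1)-\psi(z)\bigr)dz. \tag{4}$$

In the lottery contest, $\psi(z)=z/(1+z)^2$, so that

$$g=\frac{\delta-1}{2(1+\delta)},\qquad \kappa^*=\frac1\delta\left[\frac34(\delta-1)-\ln\frac{1+\delta}2\right].$$

### 3.1 Optimal efforts

The schedules we construct act on effort as if they changed the effectiveness of cheating. We say that a cheater has *weight* $k$ if her liability satisfies

$$L(z')-L(z)=\int_z^{z'}\Bigl(1-\frac{k(t)}\delta\Bigr)S'(t)\,dt\qquad\text{for all }0\le z\le z'\le\infty.$$

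We require that $k$ is positive, bounded and right-continuous with finitely many jumps, and that $kS'$ is strictly decreasing. A constant schedule gives the weight $k\equiv\delta$. A clean contestant is assigned the weight $k\equiv1$.

Multiplying (2) by $\theta_i$ shows that a contestant with weight $k$ maximizes $K(x_i/x_j)-x_i$. Here $K(z)=\int_0^zk(t)S'(t)\,dt$ is bounded, strictly increasing and strictly concave.

**Lemma 1.** *Suppose that the contestants have weights $k_1$ and $k_2$. All equilibria of the effort subgame are pure. They are exactly the pairs of positive outputs with*

$$x_1=k_1(z)\psi(z),\qquad x_2=k_2(1/z)\psi(z),\qquad z=x_1/x_2, \tag{5}$$

*where at a jump a weight may take any value between its one-sided limits. In particular, $z=k_1(z)/k_2(1/z)$.*

*Proof.* There is no best response to a rival who surely produces zero, since any positive output wins the whole prize while zero does not. So in equilibrium each contestant faces positive output with positive probability. Her expected payoff is then strictly concave on $(0,\infty)$, and its value at zero does not exceed its right limit. Her best response is therefore unique, and by the first observation it is positive. The first-order conditions are necessary and sufficient, and by (1) they read as (5). ∎

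The Lemma recovers the fixed-share benchmark. Under a constant schedule, a lone cheater reaches the ratio $z=\delta$. Before fines, the manager gains $(1-r)g$ from cheating, whatever the other team does. The contestant gains $r[g+\psi(1)-\psi(\delta)]$ against a clean rival and $r[g-\psi(1)+\psi(\delta)]$ against a cheating one.

Under individual liability ($\eta\equiv1$), managers always cheat. Each contestant then gains at most $rg$ before fines, so $\bar p=1/2$ whenever $pf>rg$. Under any fixed shares, an equilibrium without cheating requires

$$pf\ \ge\ r\bigl[g+\psi(1)-\psi(\delta)\bigr]+(1-r)g. \tag{6}$$

### 3.2 Removing the manager's gain from cheating

By Lemma 1, a cheater can stay ahead of a clean rival at the ratio $z>1$ only if her weight there equals $z$. We therefore keep her weight just below $z$. For $\gamma\in(0,1)$, let

$$k_\gamma(z)=\min\bigl\{\max\{z,1\}^\gamma,\ \delta\bigr\},\qquad b_\gamma=\int_1^\infty\Bigl(1-\frac{k_\gamma(z)}\delta\Bigr)S'(z)\,dz.$$

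By dominated convergence, $b_\gamma\downarrow b$ as $\gamma\uparrow1$. So if $\kappa>\kappa^*$, we can choose $\gamma$ with $\kappa>a+b_\gamma$.

**Definition 3.** For such a $\gamma$, the *graduated schedule* is given by

$$L(z)=\max\left\{0,\ \kappa-\int_z^\infty\Bigl(1-\frac{k_\gamma(t)}\delta\Bigr)S'(t)\,dt\right\}.$$

This schedule is continuous and nondecreasing, takes values in $[0,\kappa]$, and has $L(1)=\kappa-b_\gamma>a$. Let $z_1<1$ be its largest zero, or $z_1=0$ if it has none.

The cheater's weight $k$ equals $\delta$ below $z_1$ and $k_\gamma$ from $z_1$ onwards. To see that $kS'$ is strictly decreasing, note that $k$ increases only on $[1,\delta^{1/\gamma}]$. There, $k(z)S'(z)=z^{\gamma-1}\psi(z)$, which falls by (S2). Both this weight and the weight of a clean contestant satisfy

$$k\ge1\text{ everywhere},\qquad k\text{ is continuous at }1\text{ with }k(1)=1,\qquad k(z)<z\text{ for }z>1. \tag{7}$$

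**Proposition 1.** *Let $pf>r\kappa^*$ and let both teams face the graduated schedule. In each of the four effort subgames, the unique equilibrium is $x_1=x_2=\psi(1)$. Both members of a team strictly lose from its cheating, whatever the other team does.*

*Proof.* Label the contestants so that the equilibrium ratio is $z\ge1$. If $z>1$, Lemma 1 and (7) give $z=k_1(z)/k_2(1/z)<z$, which is impossible. So $z=1$, and (5) holds exactly if both outputs equal $\psi(1)$.

Each team therefore always wins half the prize. A clean contestant earns $ru(1)$, while a cheating one earns $r[u(1)+a-L(1)]<ru(1)$. Cheating leaves the manager's revenue unchanged and costs him $r[\kappa-L(1)]=rb_\gamma>0$ in expected fines. ∎

### 3.3 The contestant's unavoidable gain from cheating

The graduated schedule spends $a$ to offset the effort that a cheater saves and about $b$ to keep her from pulling ahead. One might hope to do better with jumps, with schedules that fall in places, or with schedules that make the cheater randomize. The next Proposition rules out all of these.

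**Proposition 2.** *Let $\kappa<1$. Under every liability schedule, the subgame with a lone cheater has an equilibrium in which the cheating contestant earns strictly more than $r[u(1)+\kappa^*-\kappa]$.*

*Proof.* Put $H=S-L$. Against a rival output $y>0$, the cheater's best payoff, divided by $r$, is

$$V(y)=\max_{z\ge0}\ \{H(z)-yz/\delta\}.$$

As $H$ is bounded and upper semicontinuous, the set $Z(y)$ of maximizers is nonempty and locally bounded in $y$. The function $V$ is convex and nonincreasing, and hence continuous on $(0,\infty)$. It follows that $Z$ has a closed graph.

*Step 1: for small $y$, every $z\in Z(y)$ has $\psi(z)>y$.* Let $\bar H=\sup_{z<\infty}H(z)\ge1-\kappa>0$. As $y\downarrow0$ we have $V(y)\to\bar H$. For $z\in Z(y)$, this gives

$$yz/\delta=H(z)-V(y)\le\bar H-V(y)\to0.$$

Moreover $S(z)\ge V(y)$, so $z$ stays bounded away from zero. By (1), so does $z\psi(z)$. Hence $\psi(z)/y=z\psi(z)/(yz)\to\infty$, uniformly over $Z(y)$.

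*Step 2: an equilibrium.* Define

$$y^\dagger=\inf\{y>0:\ \psi(z)\le y\text{ for some }z\in Z(y)\}.$$

Step 1 and (1) give $0<y^\dagger\le\psi(1)$. Taking limits from above and from below, we find $z',z''\in Z(y^\dagger)$ with $\psi(z')\le y^\dagger\le\psi(z'')$. Let the cheater mix between the outputs $z'y^\dagger$ and $z''y^\dagger$ so that $\mathbb E\psi(z)=y^\dagger$.

The rival's payoff is concave in her output on $(0,\infty)$, and zero output yields no more than the right limit. Its derivative at $y^\dagger$ is proportional to $\mathbb E\psi(z)/y^\dagger-1=0$. So we have an equilibrium, in which the cheater earns $rV(y^\dagger)$.

*Step 3: the payoff.* Choosing $z=\delta$ shows that $V(\psi(\delta))\ge u(\delta)-\kappa$. Let $\zeta:[\psi(\delta),\psi(1)]\to[1,\delta]$ be the inverse of $\psi$ on $[1,\delta]$. We claim that

$$V(y^\dagger)>u(\delta)-\kappa-\frac1\delta\int_{\psi(\delta)}^{\psi(1)}\zeta(y)\,dy. \tag{8}$$

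If $y^\dagger\le\psi(\delta)$, this holds because $V$ is nonincreasing. Otherwise, take $y\in(\psi(\delta),y^\dagger)$ and $z\in Z(y)$. The definition of $y^\dagger$ gives $\psi(z)>y$, so $z<\zeta(y)$ by (S2). Wherever $V$ is differentiable, we thus have $V'(y)=-z/\delta>-\zeta(y)/\delta$. Since $V$ is convex, we can integrate this from $\psi(\delta)$ to $y^\dagger\le\psi(1)$, which proves (8).

Finally, the formula for the integral of an inverse function gives

$$\int_{\psi(\delta)}^{\psi(1)}\zeta(y)\,dy=\psi(1)-\delta\psi(\delta)+\int_1^\delta\psi(z)\,dz.$$

The right side of (8) therefore equals $S(\delta)-\psi(1)/\delta-\frac1\delta\int_1^\delta\psi(z)\,dz-\kappa$. By (4), this is $u(1)+\kappa^*-\kappa$. ∎

### 3.4 The impact of liability schedules on cheating

We can now state what a regulator can guarantee if she cannot choose which equilibrium is played. For comparison, Wu and Bayer's theorem covers the lottery contest with $pf>rg$. It shows that for $rg<pf<g$, no common fixed share lowers the cheating rate below $1/2$, while some raise it.

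**Theorem.** *Let $\delta>1$ and $r\in(0,1)$, and let the contest satisfy (S1)–(S3).*

1. *If $pf>r\kappa^*$, there is a continuous, nondecreasing schedule, common to both teams, under which the equilibrium is unique and $\bar p=0$.*
2. *If $pf\le r\kappa^*$, every pair of schedules that admits an equilibrium admits one with $\bar p\ge1/4$.*
3. *If $rg\le pf\le r\kappa^*$, there is a pair of continuous schedules under which the equilibrium is unique and $\bar p=1/4$. There is also a common continuous schedule under which equilibria exist and all have $\bar p<1/2$. In the lottery contest with $\delta\le5$, it can be chosen so that all have $\bar p\le1/4$.*

*Proof.* See the appendix. ∎

The Theorem solves the regulator's problem for all $pf>rg$. The lowest cheating rate she can guarantee is $1/4$ up to and including the critical fine, and zero above it. Suitably designed joint liability thus strictly improves on individual liability throughout this range.

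By (4), we have $g<\kappa^*<g+\psi(1)-\psi(\delta)$. So the critical fine is smaller than the first term of (6) alone. Compared with fixed shares, the regulator saves the manager's entire gain from cheating and part of the contestant's.

A regulator who is content with making clean play *one* of the equilibria can use a somewhat smaller fine and a simpler rule. Let

$$\kappa_0=\max_{z\ge0}\{S(z)-z\psi(1)/\delta\}-u(1)=a+\int_1^\infty\max\Bigl\{S'(z)-\frac{\psi(1)}\delta,\,0\Bigr\}dz.$$

Replacing $\psi(1)$ by $\psi(z)$ in the integrand gives $\kappa^*$, so $a<\kappa_0<\kappa^*$. In the lottery contest, $\kappa_0=\bigl(1-\tfrac1{2\sqrt\delta}\bigr)^2-\tfrac14$.

**Proposition 3.** *Some pair of schedules admits an equilibrium without cheating if and only if $pf\ge r\kappa_0$. A two-step schedule suffices, under which the contestant pays the whole fine exactly if she wins more than half the prize.*

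*Proof.* A clean contestant never produces more than $\psi(1)$, since by (1) her marginal payoff is negative beyond that level. By producing $z\psi(1)$, a lone cheater therefore secures at least $r[S(z)-z\psi(1)/\delta-\kappa]$. She earns $ru(1)$ if both teams are clean, so $\kappa\ge\kappa_0$ is necessary.

Conversely, let $\kappa\ge\kappa_0$. Set $L(z)=\kappa-\kappa_0+a$ for $z\le1$ and $L(z)=\kappa$ for $z>1$. Against the output $\psi(1)$, a cheater's payoff increases on $z\in[0,1]$ up to $r[u(1)+\kappa_0-\kappa]$, and no $z>1$ yields more. Hence $x_1=x_2=\psi(1)$ is an equilibrium of every effort subgame. With these continuations, neither team member gains from cheating. ∎

## 4 Predictions for the laboratory game

Wu and Bayer's experiment uses the lottery contest with a prize of 90, $\delta=2$, $r=2/3$ and $p=1/4$. In these units, fixed shares reduce cheating only for fines above 60. By (6), they need at least $200/3\approx66.67$ to sustain a clean contest.

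A two-step schedule sustains a clean equilibrium from about 40.29. A graduated schedule makes it the only equilibrium above about 41.34. Excluding the other equilibria thus raises the required fine by less than three percent. Table 1 compares the predictions at the three fines used in the experiment.

| Fine | Individual liability | Fixed share $\eta=2/3$ | Best common schedule |
|:-:|:-:|:-:|:-:|
| 40 | 50% | 100% | 25% |
| 55 | 50% | 75% | 0% |
| 65 | 50% | 25% | 0% |

*Table 1: Predicted cheating rates. The middle columns are the predictions reported by Wu and Bayer. The last column refers to the worst equilibrium.*

For a concrete schedule, take the fine of 55 and $\gamma=1/2$. Then $\kappa\approx0.229$ exceeds $a+b_\gamma\approx0.214$. The contestant pays nothing up to a prize share of about 22 percent. Her part of the fine then rises linearly to about 61 percent at an equal split, and reaches 100 percent at a prize share of 80 percent.

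These predictions have not been tested. The mechanism has a direct implication that an experiment could check: under the graduated schedule, a cheating contestant exerts half the effort of a clean one and wins half the prize.

## 5 Is Full Deterrence Robust?

So far, contestants observe whether their rival has cheated, and the regulator knows how effective cheating is. We relax each assumption in turn.

First, suppose that each contestant learns her own team's decision and a private signal from a finite set. The joint distribution of the signals may depend in any way on what happened in stage 1. This covers complete secrecy, noisy rumours, and uncertainty about what the rival knows. We call each stage-2 information set a *type*. We use weak perfect Bayesian equilibrium, so beliefs off the path are unrestricted.

**Proposition 4.** *Let $pf>r\kappa^*$ and let both teams face the graduated schedule. Under every such information structure, an equilibrium exists. In every equilibrium, all types produce $\psi(1)$ and nobody cheats.*

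*Proof.* As in Lemma 1, no type can be sure that the rival produces zero, and so every type has a deterministic output. Let $\overline x>0$ and $\underline x$ be the largest and smallest outputs among all types of both contestants.

A type producing $\overline x$ faces only ratios $z\ge1$, at which her weight is continuous. Her first-order condition is

$$\overline x=\mathbb E[k(z)\psi(z)], \tag{9}$$

where rivals with zero output contribute zero. By (7) and (1), $\overline x<S'(0+)$.

No type produces zero. Against a rival with zero output, a small positive output brings a discrete gain. Against any other rival, the marginal return at zero is at least $S'(0+)/\overline x$, which exceeds the marginal cost of one. So $\underline x>0$.

Suppose that $R=\overline x/\underline x>1$. For $z\in[1,R]$, (7) and (1) give $k(z)\psi(z)<R\psi(R)$. Then (9) yields $\overline x<R\psi(R)$, that is, $\underline x<\psi(R)$. However, a type producing $\underline x$ faces ratios in $[1/R,1]$. Since she does not want to raise her output,

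$$\underline x\ge\mathbb E[k(z)\psi(z)]\ge\psi(R),$$

a contradiction. So all outputs are equal, and by (9) they equal $\psi(1)$. By concavity, these outputs are best responses under any beliefs. Payoffs are then as in Proposition 1, and all four players strictly prefer not to cheat. ∎

Now return to observed cheating, and suppose that the regulator only has an upper bound on its effectiveness. She can simply design the schedule for that bound.

**Proposition 5.** *Let both teams face a graduated schedule designed for $\delta$. If the true effectiveness, known to the players, is $\delta'\in(1,\delta]$, then the equilibrium is still unique and nobody cheats.*

*Proof.* Put $\lambda=\delta'/\delta$. A cheater's weight is now $\lambda k$. It equals $\delta'>1$ below $z_1$, equals $\lambda$ from $z_1$ to $1$, and is less than $z$ for $z>1$. By Lemma 1, the unique equilibrium ratio of a lone cheater is $z=\max\{\lambda,z_1\}\le1$, and her output is $z\psi(z)$.

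Between $z$ and $1$, the derivative of $S-L$ is $S'/\delta$. Using $z\ge\lambda$ and $u(z)\le u(1)$, her payoff divided by $r$ is

$$\frac12-L(1)-\frac{1/2-S(z)}\delta-\frac{z\psi(z)}{\lambda\delta}\ \le\ \frac12-L(1)-\frac{1/2-u(z)}\delta\ \le\ u(1)+a-L(1).$$

If both teams cheat, $\lambda$ cancels from the ratio of the weights. As in Proposition 1, the equilibrium ratio is one. Both outputs are $\lambda\psi(1)$, and each contestant earns $r[u(1)+a-L(1)]$.

So a cheating contestant always earns less than $ru(1)$, while a clean one earns $ru(1)$ or $ru(1/z)\ge ru(1)$. A cheating team wins at most half the prize, and its manager pays at least $rb_\gamma$ in expected fines. A clean team wins at least half. All four players therefore strictly prefer not to cheat. ∎

## 6 Conclusion

The backfiring of joint liability in Wu and Bayer's model results from dividing the fine in fixed proportions. Once the division may depend on performance, the regulator can remove the manager's gain from cheating, so the fine no longer has to cover it. We have found the exact fine above which this eliminates cheating in every equilibrium. We have also found the lowest cheating rate that can be guaranteed for the remaining fines in the range of their theorem.

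The analysis has limits. It concerns two equally able teams and assumes that prize shares are verifiable. It takes the division of winnings as given, and a manager who could secretly reimburse the contestant's fine could undo the schedule. For $pf<rg$, we establish the lower bound of one quarter but do not determine the minimal cheating rate.

Within these limits, the policy advice is simple. A contestant who turns an offence into a large win should bear the sanction herself, and more of it should fall on her manager when she does not.

## Appendix: Proof of the Theorem

Fix an equilibrium in each effort subgame. Let $C_i(\mu)$ and $M_i(\mu)$ be the net gains of contestant $i$ and manager $i$ from their team's cheating, when the other team cheats with probability $\mu$. Both functions are affine. Each intention is implemented with probability $1/2$, so their signs determine the best responses in stage 1. The stage-1 game is finite and has a Nash equilibrium.

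**Part 1.** This follows from Proposition 1.

**Part 2.** Here $\kappa\le\kappa^*<u(\delta)-u(1)<1$, so Proposition 2 applies. Select its equilibrium in each of the two subgames with a lone cheater. If nobody cheats, both outputs are $\psi(1)$. If both cheat, select any equilibrium, which exists by assumption. Then $C_1(0)>0$ and $C_2(0)>0$.

Take an equilibrium of the stage-1 game. If some $\mu_i\ge1/2$, we are done. Otherwise no player intends to cheat with certainty, so $C_i(\mu_j)\le0$ and $M_i(\mu_j)\le0$ for both teams. Since $C_i(0)>0$ and $\mu_j<1/2$, both $C_i$ are negative on $[1/2,1]$. Up to relabelling the teams, there are three cases.

- $M_1(1/2)\ge0$ and $M_2(1/2)\ge0$. Then it is an equilibrium that both managers cheat and neither contestant does.
- $M_2(1/2)<0$ and $M_1(0)\le0$. Then it is an equilibrium that only contestant 1 cheats.
- $M_2(1/2)<0$ and $M_1(0)>0$. Since $M_1(\mu_2)\le0$, the function $M_1$ is negative on $[1/2,1]$. Let team 1 stay clean and let both members of team 2 best respond. Contestant 2 cheats, so team 2 cheats with probability at least $1/2$. Staying clean is then optimal for both members of team 1.

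Each case gives an equilibrium with $\bar p\ge1/4$.

**Part 3.** We construct schedules that restrain a lone cheater but make two cheaters compete hard. For small $\varepsilon>0$, put $z_0=1+\varepsilon<\delta$ and $\gamma=1-\varepsilon$, and define

$$B=\int_{z_0}^\infty\Bigl(1-\frac{k_\gamma(z)}\delta\Bigr)S'(z)\,dz,\qquad A=1+\frac B{S(z_0)}.$$

As $\varepsilon\downarrow0$, we have $B\to b$ and $A\to1+2b$. Let $k=\delta A$ on $(0,z_0)$ and $k=k_\gamma$ on $[z_0,\infty)$, so that $kS'$ is strictly decreasing. Set

$$L_2(z)=\kappa-\int_z^\infty\Bigl(1-\frac{k(t)}\delta\Bigr)S'(t)\,dt,\qquad L_1(z)=L_2(z)-(\kappa-B).$$

The function $L_2$ falls from $\kappa$ at zero to $\kappa-B$ at $z_0$ and then rises back to $\kappa$. Since $\kappa\ge g>b$, both schedules take values in $[0,\kappa]$ for small $\varepsilon$. Both give a cheater the weight $k$.

*Efforts.* We have $k(z)>z$ below $z_0$ and $k(z)<z$ from $z_0$ onwards. By Lemma 1, a lone cheater has the unique equilibrium ratio $z_0$. She produces $z_0\psi(z_0)$ and her rival produces $\psi(z_0)$.

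If both cheat, an equilibrium ratio $z\ge1$ must satisfy $z=k(z)/(\delta A)\le1$. So the unique equilibrium has both outputs equal to $\delta A\psi(1)$.

*Gains from cheating.* Let $\ell_1=0$ and $\ell_2=\kappa-b$. As $\varepsilon\downarrow0$, all prize shares tend to $1/2$, and both $L_i(1)$ and $L_i(z_0)$ tend to $\ell_i$. Therefore

$$\frac{C_i(0)}r\to a-\ell_i,\qquad \frac{C_i(1)}r\to-2b\psi(1)-\ell_i,\qquad M_i(0),\,M_i(1)\to-r(\kappa-\ell_i)<0. \tag{10}$$

It follows that $C_i(1/2)/r\to q-\ell_i$, where by (3)

$$q=\frac a2-b\psi(1)=\frac{\psi(1)}\delta\int_1^\delta S(1/z)\,dz.$$

Condition (S3), equation (3) and $\kappa\ge g$ give

$$0<q<\frac1\delta\int_1^\delta\psi(z)\,dz=g-b\le\ell_2. \tag{11}$$

*Team-specific schedules.* Give $L_i$ to team $i$ and take $\varepsilon$ small. By (10), neither manager cheats, so $\mu_2\le1/2$. By (10) and (11), $C_1$ is positive on $[0,1/2]$. Hence contestant 1 cheats and $\mu_1=1/2$. As $C_2(1/2)<0$, contestant 2 does not cheat. The equilibrium is unique and has $\bar p=1/4$.

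*A common schedule.* Give $L_2$ to both teams and take $\varepsilon$ small. Again neither manager cheats. Since $C_2(1/2)<0$, the contestants cannot both cheat with certainty. So $\bar p<1/2$ in every equilibrium.

Finally, consider the lottery contest with $\delta\le5$. The average of $\psi$ over $[1,\delta]$ decreases in $\delta$. At $\delta=5$ it equals $(\ln3-1/3)/4>3/16=\frac34\psi(1)$. By (11), this implies $\ell_2>\frac34a$. Then (10) gives

$$\frac{C_2(1/4)}r\to\frac34a-\frac12b\psi(1)-\ell_2<0.$$

So for small $\varepsilon$, a team stays clean whenever the other cheats with a probability in $[1/4,1/2]$. In equilibrium, either both probabilities are below $1/4$, or one is zero and the other is at most $1/2$. In both cases $\bar p\le1/4$. ∎
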